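\documentclass[11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\step}[1]{\medskip\noindent{\it --- #1.}}

\title[Simultaneous congestion in L\'evy-driven networks]{Simultaneous congestion in L\'evy-driven\\ queueing networks with many scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a tree network of fluid queues fed by one spectrally positive L\'evy process, how long does it take until all buffers simultaneously hold at least $x$ times their mean content? We answer this for networks whose spare capacity per unit of traffic decreases gradually along every branch, by a total factor $N\to\infty$. The standard example is the tandem with rates $1,1/2,\ldots,1/N$. If the input has moments of all orders, the stationary probability of the event is of order $N^{-2\theta(x)}$, where $\theta(x)$ solves an explicit equation. The mean waiting time from the empty state then has a phase transition exactly at $x=1$: it is of order $N^2$ for $x<1$, and of order $N^{2\theta(x)}\gg N^2$ for $x>1$. At $x=1$ the waiting time divided by $N^2\log N$ converges to an exponential law. We compute its mean, which depends only on the variance of the input and the rate of the root. If instead the Laplace exponent behaves like $s^\alpha$ at zero with $\alpha\in(1,2)$, and the means are replaced by heavy-traffic scales, we identify the exponent of the stationary probability and show that there is no such transition.
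\end{abstract}

\maketitle

\section{Introduction}

A fluid queue with centered L\'evy input $J(\cdot)$ and output rate $r>0$ has stationary workload
\[
\sup_{s\leqslant t}\bigl(J(t)-J(s)-r(t-s)\bigr).
\]
Because the input is centered, $r$ plays the role of the spare capacity. If $J(\cdot)$ has no negative jumps and $J(1)$ has variance $2$, the mean workload is $1/r$, and for small $r$ the workload fluctuates on the time scale $1/r^2$; see \cite{DM} for background. When such queues are connected in a tandem, or more generally in a tree with input at the root only, the joint stationary workload still has an explicit transform \cite{KW,DDR}.

D\c{e}bicki, Kriukov and Mandjes \cite{DKM} use this transform to study a fixed tree whose rates live on different scales. They prove that, in light and heavy traffic, nodes with rates of different orders become independent, while nodes with comparable rates remain dependent. Decoupling of this kind is also known for generalized Jackson networks \cite{DGX,CDG} and for trees with Gaussian input \cite{KDM}. The two-node tandem in heavy traffic is treated in \cite{KBM}.

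In a long network both effects are present at once. Consider the tandem with rates $r_j=1/j$, $j\leqslant n$, in which every buffer has mean content $1$. Neighboring nodes are strongly dependent, whereas nodes $j\ll k$ operate on different scales. This suggests a question that, to our knowledge, has not been considered:
\begin{center}
\emph{How long does one have to wait until all buffers are above average at the same time?}
\end{center}
Limit theorems for a fixed number of nodes do not answer it, since the event is rare and involves all scales.

\medskip

\noindent{\it Scope \& contribution ---}
Let $\tau$ be the first time at which all buffers of this tandem, started empty, contain at least $x$. For spectrally positive input with variance $2$ and finite moments of all orders we prove that, as $n\to\infty$,
\[
\E\tau\asymp n^2\quad(x<1),\qquad
\E\tau\sim\Bigl(2+\frac{12}{\kappa}\Bigr)n^2\log n\quad(x=1),\qquad
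\E\tau\asymp n^{2\theta(x)}\quad(x>1).
\]
Here $\theta(x)>1$ for $x>1$, and
\begin{equation}\label{kappa}
\kappa:=\frac{1}{2\sqrt\pi}\int_0^\infty(1+a)\log(1+a)\,a^{-3/2}e^{-a/4}\,\td a\approx1.50 .
\end{equation}
So any fixed fraction $x<1$ of the mean is reached by all buffers together on the time scale of the slowest queue, and the mean itself is not. The same results, with the same constant, hold for all trees whose rates decrease gradually in the sense of Assumption \textbf{D} below. We also find the order of the stationary probability of simultaneous congestion. For inputs that satisfy the heavy-traffic assumption of \cite{DKM} with index $\alpha<2$ we find the exponent of this probability, and we show that the waiting time has the same order at all levels $x$.

The proofs view the ages of the busy periods as a process indexed by the output rate. This is the vertex process of the concave majorant of the time-reversed input. Its increments are independent, as shown by Groeneboom \cite{Gro} for Brownian motion and in \cite{PU,GM} for L\'evy processes; the splitting argument of \cite{DDR} expresses the same fact. Upper and lower functions of this process are studied in \cite{BGM}. We need instead the probability that it stays above a curve, and the exceptional moments at which it does so. For the probability we use fractional Appell martingales, which go back to work on Ornstein--Uhlenbeck processes with one-sided jumps \cite{Had,Nov} and on optimal stopping \cite{NS}. That exceptional moments exist when a persistence exponent is below one is familiar from Brownian slow points \cite{Dav,GP,DP}. The logarithm at $x=1$ is analogous to the order $1/\log n$ for points of increase of random walks \cite{Per}. We obtain the constant from an exact formula for occupation times in nested busy periods (Lemma \ref{occ}).

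\medskip

\noindent{\it Outline ---}
Section \ref{sec:model} describes the model, Section \ref{sec:main} states the three theorems, and Section \ref{sec:ex} gives examples. The theorems are proved in Sections \ref{sec:p1}--\ref{sec:p3}. One analytic lemma is proved in the appendix.

\section{Model, assumptions and notation}\label{sec:model}

\subsection{Model and assumptions}
A network consists of an input process $J(\cdot)$ entering node $1$, a routing matrix $P=(p_{ij})_{i,j=1}^n$ and output rates $r_1,\ldots,r_n>0$. Write $\varphi(s):=\log\E e^{-sJ(1)}$. We assume the following of the input.
\begin{itemize}
\item[\textbf{P}:] $J(\cdot)$ is a L\'evy process with mean zero and without negative jumps.
\item[\textbf{H}:] $\varphi(s)\sim s^\alpha$ as $s\downarrow0$, for some $\alpha\in(1,2]$.
\item[\textbf{M}:] If $\alpha=2$, then $J(1)$ has finite moments of all orders.
\end{itemize}
Put $\beta:=1/(\alpha-1)$. The routing is that of a tree without redundant nodes.
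\begin{itemize}
\item[\textbf{N1}:] $P$ is non-negative and strictly upper triangular, and for each $i\geqslant2$ there is exactly one node $i'$ with $p_{i'i}>0$.
\item[\textbf{N2}:] $r_1=1$, and $p_{i'i}\,r_{i'}>r_i$ for all $i\geqslant2$.
\end{itemize}
Taking $r_1=1$, and taking the constant in \textbf{H} equal to $1$, amounts to a choice of the units of work and time. Let $\hat p_1:=1$ and $\hat p_i:=p_{i'i}\hat p_{i'}$. We define the \emph{scale} of node $i$ and the largest scale by
\[
v_i:=(\hat p_i/r_i)^{\beta},\qquad N:=\max_i v_i .
\]
By \textbf{N2} we have $v_1=1$ and $v_i>v_{i'}$. The last assumption says that no edge skips a scale.
\begin{itemize}
\item[\textbf{D}:] $v_i-v_{i'}\leqslant D\,v_{i'}^{1-\gamma}$ for all $i\geqslant2$, where $D\geqslant1$ and $\gamma\in(0,1]$ are constants.
\end{itemize}
All limits are taken along an arbitrary sequence of networks with $N\to\infty$, keeping the law of $J(\cdot)$ and the constants $D,\gamma$ fixed. There is no further restriction on the number of nodes or the shape of the tree.

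Extend $J(\cdot)$ to negative times, and put for $v>0$
\begin{equation}\label{W}
X_v(t):=J(t)-v^{1-\alpha}t,\qquad W_v(t):=\max_{a\geqslant0}\bigl(X_v(t)-X_v((t-a)-)\bigr).
\end{equation}
Thus $W_v$ is a single queue with rate $v^{1-\alpha}$. With the conventions $v_{1'}:=0$ and $W_0:=0$, the Skorokhod problem of the network is solved by
\begin{equation}\label{Q}
Q_i(t)=\hat p_i\bigl(W_{v_i}(t)-W_{v_{i'}}(t)\bigr);
\end{equation}
see \cite[Section 5]{DDR}. Under $\PP$ the input is a two-sided L\'evy process, so that the network is stationary. Under $\PP_0$ we put $J(t)=0$ for $t\leqslant0$, so that the network is empty at time $0$.

\subsection{Notation}
The \emph{nominal content} of node $i$ is $m_i:=\hat p_i(v_i-v_{i'})$. If $\alpha=2$, then $\E W_v=v$, so $m_i$ is exactly the stationary mean of $Q_i$. If $\alpha<2$ the mean is infinite, and $m_i$ is obtained from \eqref{Q} by replacing $W_v$ with its heavy-traffic scale $v$. For $x>0$ let
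\[
\cC(t):=\{Q_i(t)\geqslant x\,m_i\text{ for all }i\},\qquad \tau:=\inf\{t\geqslant0:\cC(t)\text{ occurs}\}.
\]
The time argument is dropped when $t=0$. We write $f\asymp g$ if $f/g$ is eventually bounded away from $0$ and $\infty$.

Let $w(\cdot)$ be the inverse of $s\mapsto s+s^\alpha$ on $[0,\infty)$. It is a Bernstein function, and hence so is $w^{\alpha-1}$. Define the measure $\nu$ on $(0,\infty)$ by
\[
R(\omega):=\frac{\omega}{w(\omega)}=1+w(\omega)^{\alpha-1}=1+\int_0^\infty(1-e^{-\omega a})\,\nu(\td a).
\]
For $\alpha=2$ we have $w(\omega)=\sqrt{\omega+1/4}-1/2$, so that
\begin{equation}\label{nu2}
\nu(\td a)=\frac{a^{-3/2}e^{-a/4}}{2\sqrt\pi}\,\td a,\qquad\int a\,\nu(\td a)=1,\qquad\int a^2\,\nu(\td a)=2 .
\end{equation}
Let $\Theta:=(0,\infty)$ if $\alpha=2$, and $\Theta:=(0,\alpha-1)$ if $\alpha<2$. By \eqref{nu2}, respectively by $w(\omega)^{\alpha-1}\sim\omega^{\alpha-1}$ at zero, $\Theta$ is the set of $\eta>0$ with $\int_1^\infty a^\eta\,\nu(\td a)<\infty$. Consequently the equation
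\begin{equation}\label{theta}
\int_0^\infty\Bigl(\Bigl(1+\frac{a}{\beta x}\Bigr)^{\theta}-1\Bigr)\nu(\td a)=1
\end{equation}
has a unique solution $\theta=\theta(x)\in\Theta$, which is strictly increasing in $x$. For $\alpha=2$, \eqref{nu2} gives
\[
\theta(1)=1,\qquad\theta(1+\sqrt3)=2 .
\]

\section{Main results}\label{sec:main}

In all three theorems we grant Assumptions \textbf{P}, \textbf{H}, \textbf{M}, \textbf{N1}, \textbf{N2} and \textbf{D}, fix $x>0$, and let $N\to\infty$. The first theorem gives the fraction of time during which all nodes are congested.

\begin{theo}\label{T1}
If $\alpha=2$, then $\PP(\cC)\asymp N^{-2\theta(x)}$. If $\alpha<2$, then $\PP(\cC)=N^{-\alpha\theta(x)+o(1)}$.
\end{theo}

The second theorem locates the phase transition.

\begin{theo}\label{T2}
{\rm(i)} If $\alpha=2$, then
\[
\E_0\tau\asymp
\begin{cases}
N^2,&x<1,\\
N^2\log N,&x=1,\\
N^{2\theta(x)},&x>1,
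\end{cases}
\]
and for $x\geqslant1$ the law of $\tau/\E_0\tau$ under $\PP_0$ converges to the standard exponential law.

{\rm(ii)} If $\alpha<2$, then $\E_0\tau\asymp N^\alpha$ for every $x>0$.
\end{theo}

The third theorem gives the exact asymptotics at the transition.

\begin{theo}\label{T3}
Let $\alpha=2$ and $x=1$. Then, with $\kappa$ as in \eqref{kappa},
\[
\lim_{N\to\infty}\frac{\E_0\tau}{N^2\log N}=2+\frac{12}{\kappa}.
\]
\end{theo}

\begin{remark}
Here is the reason why the mean is the critical level when $\alpha=2$. Let $A_v$ be the age of the current busy period of $W_v$. Roughly speaking, all buffers are above average when $A_v\geqslant\E A_v=v^2$ for all $v\leqslant N$. The process $A_v-v^2$ is a martingale in $v$ without downward jumps, and its size at $v=N$ is of order $N^2$. It therefore stays positive with probability of order $N^{-2}$. This is the reciprocal of the time scale of the slowest queue. \hfill$\Diamond$
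\end{remark}

\begin{remark}
Assumption \textbf{D} cannot simply be dropped. For a two-node tandem with $\alpha=2$ and completely separated rates, $\PP(\cC)$ tends to a positive limit \cite{DKM}. We have not tried to minimize the number of moments in \textbf{M}, and we do not identify the constant in Theorem \ref{T2} except in the critical case. \hfill$\Diamond$
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Examples of the input process}
After a change of units, the assumptions hold with $\alpha=2$ for Brownian motion, for the centered Gamma process, and for centered compound Poisson processes with positive jumps that have all moments. They hold with $\alpha<2$ for a centered spectrally positive $\alpha$-stable process. This remains true if one adds an independent process from the first list, or an independent centered spectrally positive stable process of larger index.

\subsection{Examples of the network structure}\mbox{}

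\smallskip
{\it Balanced tandem ---}
Let $r_j=j^{1-\alpha}$ for $j\leqslant n$. Then $v_j=j$, $m_j=1$ and $N=n$. For $\alpha=2$, all buffers exceed their mean during a fraction of time of order $n^{-2}$. For the level $1+\sqrt3$ this fraction is of order $n^{-4}$, and the waiting time is of order $n^4$.

\smallskip
{\it Tandem with polynomial rates ---}
Let $\alpha=2$ and return to general units, with $\operatorname{Var}J(1)=\sigma^2$ and $r_j=rj^{-b}$ for some $b>0$. Then \textbf{D} holds with $\gamma=\min(1,1/b)$, and $N=n^b$. The unit of time is $\sigma^2/(2r^2)$, so for $x=1$
\[
\E_0\tau\sim\Bigl(1+\frac6\kappa\Bigr)\frac{\sigma^2}{r_n^2}\,\log\frac{r_1}{r_n}.
\]
For Brownian input, scaling shows that $r$ may depend on $n$. In that case the formula also covers light traffic, where all rates tend to infinity.

\section{Proof of Theorem \ref{T1}}\label{sec:p1}

From now on $\theta:=\theta(x)$ and $y:=\beta x$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the law of $J(\cdot)$, on $x,D,\gamma$ and on auxiliary exponents, but not on the network.

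\step{The ages}
Let $A_v(t)$ be the largest maximizer in \eqref{W}, and put $Y_v(t):=v^{-\alpha}A_v(t)$. As a function of the rate $v^{1-\alpha}$, the workload $W_v(t)$ is a maximum of affine functions. Hence $v\mapsto A_v(t)$ is non-decreasing and right-continuous, and
\begin{equation}\label{WY}
W_v(t)-W_u(t)=(\alpha-1)\int_u^vY_s(t)\,\td s .
\end{equation}
In particular $v\mapsto Y_v$ has no downward jumps. Let $\cG_u$ be generated by $(W_s,A_s)_{s\leqslant u}$. We use two known facts under $\PP$. First, $(A_v-A_u)_{v\geqslant u}$ is independent of $\cG_u$ \cite[Theorem 9]{GM}. Second, by \cite[Theorem VII.4]{Ber},
\begin{equation}\label{LST}
\E e^{-qA_v}=v^{1-\alpha}\,\Phi_v(q)/q ,
\end{equation}
where $\Phi_v$ is the inverse of $s\mapsto v^{1-\alpha}s+\varphi(s)$. Since $\Phi_v\geqslant\Phi_u$ for $v>u$, letting $q\to\infty$ in $\E e^{-q(A_v-A_u)}$ gives
\begin{equation}\label{atom}
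\PP(A_v=A_u)\geqslant(u/v)^{\alpha-1}.
\end{equation}

Let $\varphi_v(s):=v^\alpha\varphi(s/v)$, let $w_v$ be the inverse of $s\mapsto s+\varphi_v(s)$, and put $R_v(\omega):=\omega/w_v(\omega)$. Then \eqref{LST} reads $\E e^{-\omega Y_v}=1/R_v(\omega)$, and $R_v\to R$ pointwise by \textbf{H}. Both $\varphi_v(s)/s$ and $w_v$ are Bernstein functions. So is their composition $R_v-1$, which vanishes at zero and is $o(\omega)$ at infinity. Thus
\[
R_v(\omega)=1+\int_0^\infty(1-e^{-\omega a})\,\nu_v(\td a)
\]
for some measure $\nu_v\neq0$. In particular $Y_v$ is distributed as a subordinator at an exponential time, and is unbounded. Moreover, as $v\to\infty$,
\begin{equation}\label{Delta}
\Delta_v:=v^{-\alpha}(A_v-A_{v/2})\Rightarrow\Delta,\qquad\E e^{-\omega\Delta}=R(2^{-\alpha}\omega)/R(\omega).
\end{equation}
The limit $\Delta$ is infinitely divisible and non-degenerate, so it is unbounded too.

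\step{Martingales}
For $\eta\in\Theta$ and $z>0$ put
\[
h_{\eta,v}(z):=z^\eta-\int_0^\infty\bigl((z+a)^\eta-z^\eta\bigr)\nu_v(\td a),
\]
and define $h_\eta$ in the same way with $\nu$ in place of $\nu_v$. The function $z^{-\eta}h_\eta(z)$ is strictly decreasing in $\eta$, and strictly increasing in $z$ with limit $1$. Equation \eqref{theta} says that $h_\theta(y)=0$. For $\alpha=2$ we write $\dot h_v$ and $\dot h$ for the derivatives in $\eta$ at $\eta=1$. The next lemma is proved in the appendix.

\begin{lem}\label{mart}
Let $\eta\in\Theta$ and $z_0>0$.
\begin{itemize}
\item[(i)] $\sup_{v\geqslant1}\E Y_v^\eta<\infty$.
\item[(ii)] $\sup_{z\geqslant z_0}z^{-\eta}|h_{\eta,v}(z)-h_\eta(z)|\to0$ as $v\to\infty$. If $\alpha=2$, this supremum is $O(1/v)$, and for $v\geqslant1$, $z\geqslant z_0$ and $k\geqslant0$,
\begin{equation}\label{rate}
|\dot h_v(z)-\dot h(z)|\leqslant Cz^2/v,\qquad|R_v^{(k)}(\omega)-R^{(k)}(\omega)|\leqslant C_k(1+\omega)^{C_k}/v .
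\end{equation}
\item[(iii)] Let $u\geqslant1$. On $\{Y_u\geqslant z_0\}$, the process $v^{\alpha\eta}h_{\eta,v}(Y_v)$, $v\geqslant u$, stopped when $Y$ first passes below $z_0$, is a $(\cG_v)$-martingale.
\end{itemize}
\end{lem}

\step{Two barriers}
Put $b^+(v):=y$ and $b^-(v):=y\max(1-4Dv^{-\gamma},0)$. Note that $v^\alpha b^-(v)$ is non-decreasing. For $v\geqslant1$ define
\begin{align*}
G_v^+&:=\{W_1\geqslant x,\ Y_s\geqslant b^+(s)\text{ for all }s\in[1,v]\},\\
G_v^-&:=\{W_1>0,\ Y_s\geqslant b^-(s)\text{ for all }s\in[1,v]\}.
\end{align*}
These events do not depend on the network.

\begin{lem}\label{sand}
For all $t$ we have $G_N^+(t)\subset\cC(t)\subset G_N^-(t)$.
\end{lem}

\begin{proof}
By \eqref{Q} and \eqref{WY}, a node $i\geqslant2$ satisfies $Q_i\geqslant xm_i$ exactly when the average of $Y$ over $[v_{i'},v_i]$ is at least $y$. This gives the first inclusion.

Let $1=u_0<\cdots<u_l=N$ be the scales along a path from the root to a node of scale $N$. On $\cC$ we have $A_{u_j}\geqslant yu_{j-1}^\alpha$ for $j\geqslant1$. Given $s\in[u_1,N]$, take the largest $j$ with $u_j\leqslant s$. Assumption \textbf{D} gives $s-u_{j-1}\leqslant2Ds^{1-\gamma}$, and so $Y_s\geqslant y(u_{j-1}/s)^2\geqslant b^-(s)$. For $s<u_1\leqslant1+D$ we have $b^-(s)=0$.
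\end{proof}

Theorem \ref{T1} follows from Lemma \ref{sand} and the next lemma.

\begin{lem}\label{surv}
If $\alpha<2$, then $\PP(G_v^\pm)=v^{-\alpha\theta+o(1)}$. If $\alpha=2$, then $\PP(G_v^\pm)\asymp v^{-2\theta}$, and for every $m>0$
\begin{equation}\label{mom}
\E\bigl[Y_s^m+(W_s/s)^m;G_v^-\bigr]\leqslant C_m\,v^{-2\theta},\qquad v\geqslant1,\quad1\leqslant s\leqslant2v .
\end{equation}
\end{lem}

\begin{proof}
Let $v_0$ be a large constant, in particular such that $b^-(v_0)\geqslant y/2$. For either sign and $u\geqslant v_0$, let $\zeta:=\inf\{s\geqslant u:Y_s<b^\pm(s)\}$. Since $Y$ has no downward jumps, $G_v^\pm=G_u^\pm\cap\{\zeta\geqslant v\}$ for $v\geqslant u$, and $Y_\zeta=b^\pm(\zeta)$ on $G_u^\pm\cap\{\zeta<\infty\}$.

\step{Upper bound}
Let $\vartheta:=\theta$ if $\alpha=2$, and let $\vartheta\in(0,\theta)$ be arbitrary if $\alpha<2$. We claim that
\begin{equation}\label{up}
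\PP(G_v^-\mid\cG_u)\leqslant C(u/v)^{\alpha\vartheta}\,Y_u^\vartheta\,\I_{G_u^-},\qquad v_0\leqslant u\leqslant v .
\end{equation}
If $\alpha<2$, then $h_\vartheta(y)>0$. By Lemma \ref{mart}(ii), $c\leqslant h_{\vartheta,s}(z)\leqslant Cz^\vartheta$ for $s\geqslant v_0$ and $z\geqslant b^-(s)$. Optional stopping at $\zeta\wedge v$ gives \eqref{up}.

Let $\alpha=2$, so that $y=x$. Fix $0<\delta<\min(\gamma,2\theta)$ and put
\[
\overline H_s:=h_{\theta,s}+s^{-\delta}h_{\theta-\delta/2,s},\qquad\underline H_s:=h_{\theta,s}-s^{-\delta}h_{\theta-\delta/2,s}.
\]
Both $s^{2\theta}\overline H_s(Y_s)$ and $s^{2\theta}\underline H_s(Y_s)$ are martingales up to $\zeta$. For large $s$ we have $h_{\theta,s}\geqslant-Cs^{-\gamma}$ and $h_{\theta-\delta/2,s}\geqslant c$ on $[b^-(s),x+1]$, while $h_{\theta,s}(x)=O(1/s)$. Hence, for $s\geqslant v_0$,
\begin{equation}\label{signs}
\overline H_s\geqslant0\text{ on }[b^-(s),\infty),\qquad\underline H_s(x)\leqslant0,\qquad\min(\overline H_s,\underline H_s)\geqslant c\text{ on }[x+1,\infty).
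\end{equation}
Both functions are bounded in modulus by $Cz^\theta$ for $z\geqslant x/2$. Optional stopping gives, on $G_u^-$,
\[
\PP(G_v^-,\,Y_v\geqslant x+1\mid\cG_u)\leqslant C(u/v)^{2\theta}\,\overline H_u(Y_u).
\]
Suppose that $v\geqslant2u$. Given $\cG_u$, the events $G_v^-$ and $\{\Delta_v\geqslant x+1\}$ are increasing in the independent increments of $A$. They are therefore positively correlated, by Harris' inequality on finer and finer grids. The second event implies $Y_v\geqslant x+1$, and by \eqref{Delta} it has probability at least $c$. Thus
\begin{equation}\label{up2}
\PP(G_v^-\mid\cG_u)\leqslant C(u/v)^{2\theta}\,\overline H_u(Y_u)\,\I_{G_u^-},\qquad v\geqslant2u\geqslant2v_0 .
\end{equation}
This proves \eqref{up}, which is trivial for $v<2u$. For every $\alpha$, taking $u=v_0$ in \eqref{up} shows that $\PP(G_v^-)\leqslant Cv^{-\alpha\vartheta}$.

\step{Moments}
Let $m\in\Theta$ with $m>\theta$, and put $e(v):=v^{\alpha\vartheta}\,\E[Y_v^m;G_v^-]$. For $L\geqslant1$ we have
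\begin{equation}\label{split}
Y_{Lv}=L^{-\alpha}Y_v+(Lv)^{-\alpha}(A_{Lv}-A_v).
\end{equation}
The last term is independent of $\cG_v$, and its $m$-th moment is bounded by Lemma \ref{mart}(i). Choose $L$ with $2^mL^{\alpha(\vartheta-m)}\leqslant1/2$. Then $e(Lv)\leqslant e(v)/2+C$. As $e$ is bounded on $[1,L]$, we get
\begin{equation}\label{mom0}
\E[Y_v^m;G_v^-]\leqslant Cv^{-\alpha\vartheta}.
\end{equation}
Now let $\alpha=2$. The bound \eqref{mom} for $Y_s$ follows from \eqref{mom0} and \eqref{split} if $v\leqslant s\leqslant2v$. If $v_0\leqslant s\leqslant v$, it follows from \eqref{up} with $u=s$ and \eqref{mom0} with exponent $m+\theta$. The variables $W_1$ and $A_{v_0}$ have all moments, so \eqref{up} with $u=v_0$ takes care of $W_1$ and of $s\leqslant v_0$. The bound for $W_s/s$ then follows from \eqref{WY} and Jensen's inequality.

\step{Lower bound}
For every $K$ the event $G_{v_0}^+\cap\{Y_{v_0}\geqslant K\}$ has positive probability. Indeed, by \eqref{WY} it occurs whenever $A_{1/2}$ is large enough.

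If $\alpha=2$, we start the martingale $s^{2\theta}\underline H_s(Y_s)$ on this event with $K=x+1$, and use the barrier $b^+$. By \eqref{signs} the martingale is non-positive at $\zeta$. Hence $\E[Y_v^\theta;G_v^+]\geqslant cv^{-2\theta}$. The Cauchy--Schwarz inequality and \eqref{mom0} give $\PP(G_v^+)\geqslant cv^{-2\theta}$.

If $\alpha<2$, take $\theta<\eta<m<\alpha-1$. Then $h_\eta(y)<0$, and the same argument with $h_{\eta,s}$ and large $K$ gives $\E[Y_v^\eta;G_v^+]\geqslant cv^{-\alpha\eta}$. By H\"older's inequality and \eqref{mom0},
\[
cv^{-\alpha\eta}\leqslant\PP(G_v^+)^{1-\eta/m}\,\bigl(Cv^{-\alpha\vartheta}\bigr)^{\eta/m}.
\]
Letting $\vartheta\uparrow\theta$ and $\eta\downarrow\theta$ with $m$ fixed completes the proof.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{sec:p2}

\step{Busy periods}
We use standard excursion theory \cite[Chapters IV and VII]{Ber}. The continuous non-decreasing process $W_u-X_u$ is a local time of $W_u$ at zero. Under $\PP_0$ its inverse $S_u$ is a subordinator with Laplace exponent $\Phi_u$. Hence $\E_0S_u(\ell)=u^{\alpha-1}\ell$, and for $\alpha=2$ the variance of $S_u(\ell)$ is $2u^3\ell$. The busy periods of $W_u$, indexed by local time, form a Poisson point process with intensity $\nn_u$, say. Let $f(t)\geqslant0$ be a function of the current busy period of $W_u$ and of the position of $t$ in it, with $f(t)=0$ when $W_u(t)=0$. The renewal-reward theorem gives
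\begin{equation}\label{cycle}
\E f(0)=u^{1-\alpha}\,\nn_u\Bigl(\int f(t)\,\td t\Bigr).
\end{equation}

For $u\geqslant1$, call $B$ a \emph{$u$-event} if it is a measurable condition on $(W_s,A_s)_{s\leqslant u}$ that implies $W_1>0$. Write $B(t)$ for the same condition at time $t$. It depends only on the elapsed part of the current busy period of $W_u$. The frequency of the busy periods in which $B$ occurs is
\[
\lambda_u(B):=u^{1-\alpha}\,\nn_u\bigl(B(t)\text{ occurs for some }t\bigr).
\]
The first such busy period arrives at an exponentially distributed local time. By Wald's identity for $S_u$, the expected time at which it ends is $1/\lambda_u(B)$. Therefore
\begin{equation}\label{wald}
\E_0\inf\{t\geqslant0:B(t)\text{ occurs}\}\leqslant1/\lambda_u(B).
\end{equation}

Let $(\cF_t)$ be the filtration of the input. Put $\Sigma_v:=v^{\alpha-1}W_v$, which is continuous and non-decreasing in $v$. For a finite stopping time $T\geqslant0$ let
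\[
\sigma_v:=\inf\{t\geqslant0:W_v(T+t)=0\}.
\]
Then $\sigma_v$ is non-decreasing in $v$, and $\E[\sigma_v\mid\cF_T]=\Sigma_v(T)$. Here and in the next lemma, expectations given $\cF_T$ may be taken under $\PP$ or under $\PP_0$.

\begin{lem}\label{occ}
{\rm(i)} If $1\leqslant u<v$ and $B$ is a $u$-event, then
\[
\E\Bigl[\int_{\sigma_u}^{\sigma_v}\I_{B(T+t)}\,\td t\Bigm|\cF_T\Bigr]=\PP(B)\bigl(\Sigma_v(T)-\Sigma_u(T)\bigr).
\]
{\rm(ii)} Let $(B_v)_{1\leqslant v\leqslant M}$ be a decreasing family in which $B_v$ is a $v$-event and $\PP(B_M)>0$. Put $U:=\Sigma_1+\int_1^M\PP(B_v)\,\td\Sigma_v$. Then
\[
\E\Bigl[\int_0^{\sigma_M}\I_{B_M(T+t)}\,\td t\Bigm|\cF_T\Bigr]\leqslant U(T)\qquad\text{and}\qquad\frac1{\lambda_M(B_M)}\leqslant\frac{2\,\E[U;B_M]}{\PP(B_M)^2}.
\]
{\rm(iii)} On $G_N^-(T)$,
\[
\E\Bigl[\int_0^{\sigma_N}\I_{G_N^-(T+t)}\,\td t\Bigm|\cF_T\Bigr]\geqslant\int_1^N\PP(G_v^-)\,\td\Sigma_v(T).
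\]
\end{lem}

\begin{proof}
(i) The queue $W_u$ is empty at both $T+\sigma_u$ and $T+\sigma_v$. The local time that it gains in between therefore equals the decrease of $X_u$. By Wald's identity, this has conditional mean $u^{1-\alpha}(\Sigma_v(T)-\Sigma_u(T))$. The integral is a sum over the busy periods of $W_u$ that start in this interval. Almost surely none starts at an endpoint, because $X_u$ enters the negative half-line immediately. The claim follows from the compensation formula and \eqref{cycle}.

(ii) Take a partition of $[1,M]$. For consecutive points $u<v$, bound $\I_{B_M}$ by $\I_{B_u}$ on $(\sigma_u,\sigma_v)$ and apply (i). On $(0,\sigma_1)$ bound it by $1$. Refining the partition gives the first inequality.

Let $I$ be the time that a busy period of $W_M$ spends in $B_M$. By \eqref{cycle} and the first inequality with $T=0$,
\[
M^{1-\alpha}\nn_M(I)=\PP(B_M),\qquad M^{1-\alpha}\nn_M(I^2)=2\,\E\Bigl[\int_0^{\sigma_M}\I_{B_M(t)}\,\td t;B_M\Bigr]\leqslant2\,\E[U;B_M].
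\]
Now use $\nn_M(I>0)\geqslant\nn_M(I)^2/\nn_M(I^2)$.

(iii) For consecutive points $u<v$ of a partition of $[1,N]$, consider the $u$-event
\[
B:=G_u^-\cap\{A_u\geqslant v^\alpha b^-(v)\}.
\]
It satisfies $G_v^-\cap\{A_v=A_u\}\subset B\subset G_v^-$. If $t<\sigma_v$, then no queue of scale $s\geqslant v$ has emptied during $[T,T+t]$, so that $A_s(T+t)=A_s(T)+t$. On $G_N^-(T)$, the event $B(T+t)$ therefore implies $G_N^-(T+t)$. By \eqref{atom}, $\PP(B)\geqslant\PP(G_v^-)-(1-(u/v)^{\alpha-1})$. Apply (i), sum, and refine the partition.
\end{proof}

Put $\lambda:=\lambda_N(\cC)$. It is positive because $\PP(\cC)>0$, and finite because $\cC$ implies $W_N\geqslant x$. By right-continuity, $\cC(\tau)$ occurs. Under $\PP_0$, the busy period of $W_N$ containing $\tau$ has the law $\nn_N$ conditioned on visiting $\cC$. Let $f\geqslant0$ be a function of $(W_s,A_s)_{s\leqslant N}$ that vanishes when $W_1=0$. With $T=\tau$, formula \eqref{cycle} gives
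\begin{equation}\label{palm}
\lambda\,\E_0\int_0^{\sigma_N}f(\tau+t)\,\td t\leqslant\E f,\qquad\text{with equality if $f=0$ outside }\cC .
\end{equation}
Under $\PP_0$ we also have $A_N(t)\leqslant t$. By Lemma \ref{sand}, for large $N$,
\begin{equation}\label{trivial}
\tau\geqslant b^-(N)N^\alpha\geqslant yN^\alpha/2 .
\end{equation}

\step{The case $\alpha=2$}
Let $s_N:=\int_1^Nv^{1-2\theta}\,\td v$. By \eqref{WY}, $\td\Sigma_v=(W_v+vY_v)\,\td v$. Take $B_v=G_v^+$ and $M=N$ in Lemma \ref{occ}(ii). Lemma \ref{surv} gives $\E[U;G_N^+]\leqslant CN^{-2\theta}s_N$, and hence
\[
1/\lambda\leqslant1/\lambda_N(G_N^+)\leqslant CN^{2\theta}s_N .
\]
In the other direction, $\td\Sigma_v(\tau)\geqslant vb^-(v)\,\td v$. Lemma \ref{occ}(iii) and \eqref{palm} with $f=\I_{G_N^-}$ give $c\lambda s_N\leqslant\PP(G_N^-)$ for large $N$. Thus
\begin{equation}\label{order}
1/\lambda\asymp N^{2\theta}s_N .
\end{equation}
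Since $\theta-1$ has the sign of $x-1$, these are the three orders in the theorem. For $x<1$ the claim follows from \eqref{wald} and \eqref{trivial}.

Let $x\geqslant1$, so that $\lambda N^2\to0$. The subordinator $\widetilde S(a):=\lambda S_N(a/(\lambda N))$ has mean $a$ and variance $2a\lambda N^2$. It therefore converges to the identity, locally uniformly in probability. The busy period containing $\tau$ has local time $\xi/(\lambda N)$, where $\xi$ is standard exponential, and $\widetilde S(\xi-)\leqslant\lambda\tau\leqslant\widetilde S(\xi)$. Hence $\lambda\tau$ converges in law to $\xi$. By Fatou's lemma and \eqref{wald},
\begin{equation}\label{mean}
\lambda\,\E_0\tau\to1 .
\end{equation}
This proves (i).

\step{The case $\alpha<2$}
The lower bound is \eqref{trivial}. For the upper bound we use a smaller event on which the ages are bounded from above as well. By \eqref{Delta}, $1-\E e^{-\omega\Delta}\sim c\,\omega^{\alpha-1}$ as $\omega\downarrow0$. So $z\,\PP(\Delta>z)$ is unbounded, and there is $L\geqslant2$ with $\PP(\Delta>yL^\alpha)>2L^{-\alpha}$. Put $u_k:=L^k$. By \eqref{Delta} and the tightness of $(Y_v)_{v\geqslant1}$, there are $K$ and $k_0$ such that the events
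\[
E_k:=\{yu_{k+1}^\alpha\leqslant A_{u_k}-A_{u_{k-1}}\leqslant Ku_k^\alpha\},\qquad k>k_0,
\]
have probability at least $2L^{-\alpha}$. After enlarging $K$, the event
\[
E_{k_0}:=\{x\leqslant W_1\leqslant K,\ A_1\geqslant yu_{k_0+1}^\alpha,\ A_{u_{k_0}}\leqslant K\}
\]
has positive probability. These events are independent. Let $B_v$ be the intersection of $\{W_1>0\}$ with all $E_k$ for which $k\geqslant k_0$ and $u_k\leqslant v$. Let $M:=u_l$, where $u_l\leqslant N<u_{l+1}$ and $N$ is so large that $l>k_0$.

Then $B_M\subset G_N^+\subset\cC$. On $B_M$ we have $Y_v\leqslant C$, and hence $\Sigma_v\leqslant Cv^\alpha$, for $1\leqslant v\leqslant M$. By independence,
\[
\PP(B_{u_k})\,u_k^\alpha\leqslant2^{k-l}\,\PP(B_M)M^\alpha,\qquad k_0\leqslant k\leqslant l .
\]
It follows that, on $B_M$,
\[
U\leqslant C\sum_{k=k_0}^{l}\PP(B_{u_k})\,u_k^\alpha\leqslant C\,\PP(B_M)M^\alpha .
\]
Lemma \ref{occ}(ii) and \eqref{wald} now give $\E_0\tau\leqslant CM^\alpha\leqslant CN^\alpha$. \hfill$\Box$

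\section{Proof of Theorem \ref{T3}}\label{sec:p3}

In this section $\alpha=2$ and $x=y=\theta=1$. Since $R_v'(0)=1$, we have $h_{1,v}(z)=z-1$ and $R_v(\omega)\leqslant1+\omega$ for every $v$. By \eqref{nu2},
\[
h_2(z)=(z-1)^2-3,\qquad\dot h(1)=-\int_0^\infty(1+a)\log(1+a)\,\nu(\td a)=-\kappa .
\]
We need two refinements of Lemma \ref{surv}. In their proofs $\zeta$ is the first passage below the barrier after $v_0$.

\begin{lem}\label{sharp}
The limits $C^\pm:=\lim_{v\to\infty}v^2\,\PP(G_v^\pm)$ exist and lie in $(0,\infty)$.
\end{lem}

\begin{proof}
Fix a sign and drop it from the notation. Put $F_v(\omega):=e^{-\omega b(v)}R_v(\omega)$ and $F(\omega):=e^{-\omega}R(\omega)$. On $G_{v_0}$ we have $\zeta<\infty$ almost surely, and the martingale $e^{-qA_v}R_v(qv^2)$ is bounded up to $\zeta$. Therefore
\[
\E\bigl[1-F_\zeta(q\zeta^2);G_{v_0}\bigr]=\E\bigl[1-e^{-qA_{v_0}}R_{v_0}(qv_0^2);G_{v_0}\bigr].
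\]
Divided by $q$, the right-hand side has a finite limit as $q\downarrow0$. By \eqref{rate}, the quotient $(F_v(\omega)-F(\omega))/\omega$ is bounded in modulus by $Cv^{-\gamma}$, and it converges as $\omega\downarrow0$. Also $\E[\zeta^{2-\gamma};G_{v_0}]<\infty$ by Lemma \ref{surv}. Dominated convergence shows that
\begin{equation}\label{conv}
\frac1q\,\E\bigl[1-F(q\zeta^2);G_{v_0}\bigr]=\int_0^\infty\chi(qz)\,g(z)\,\frac{\td z}{z}
\end{equation}
has a finite limit as $q\downarrow0$, where $\chi:=-F'$ and $g(z):=z\,\PP(G_{v_0},\,\zeta^2\geqslant z)$.

We apply the Wiener--Pitt theorem \cite[Section 4.8]{BGT}. It states that convergence of the integral in \eqref{conv} implies convergence of $g(z)$ as $z\to\infty$, under two conditions. The function $g$ must be bounded with $-g$ slowly decreasing, and $\chi$ must lie in $L^1(\td\omega/\omega)$ and have a Mellin transform without zeros on the imaginary axis.

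The first condition holds because $g$ is bounded by Lemma \ref{surv} and $g(z)/z$ is non-increasing. For the second, $\int a\,\nu(\td a)=1$ gives
\[
\chi(\omega)=\int_0^\infty(1+a)\bigl(e^{-\omega}-e^{-\omega(1+a)}\bigr)\nu(\td a)\geqslant0 .
\]
Hence $\int_0^\infty\chi(\omega)\,\td\omega/\omega=\kappa$, and for real $t\neq0$
\[
\int_0^\infty\chi(\omega)\,\omega^{\mathrm it}\,\frac{\td\omega}{\omega}=\Gamma(\mathrm it)\int_0^\infty(1+a)\bigl(1-(1+a)^{-\mathrm it}\bigr)\nu(\td a).
\]
The last integral has positive real part. So $g(v^2)=v^2\,\PP(G_v)$ converges, and the limit is positive by Lemma \ref{surv}.
\end{proof}

The second refinement is a law of large numbers across the scales, conditionally on congestion. Put
\[
\mu:=1+\frac6\kappa,\qquad Z_v:=\int_1^v(Y_s-\mu)\,\frac{\td s}{s},\qquad\langle\,\cdot\,\rangle_v:=v^2\,\E[\,\cdot\,;G_v^-].
\]

\begin{lem}\label{four}
$\langle Z_N^4\rangle_N=O(\log^2N)$.
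\end{lem}

\begin{proof}
We use the barrier $b^-$ and work on $G_{v_0}^-$. By \eqref{mom} and H\"older's inequality, for all $j,m\geqslant0$,
\begin{equation}\label{crude}
\Bigl\langle Y_v^m\sup_{1\leqslant s\leqslant2v}|Z_s|^j\Bigr\rangle_v\leqslant C(1+\log v)^j .
\end{equation}
When multiplied by a negative power of $v$, such a term is bounded and integrable against $\td v/v$.

\step{A corrector}
Define $\psi_v:=\frac12\bigl(3-h_{2,v}+(\mu-1)\dot h_v\bigr)$, and let $\psi$ be its limit as $v\to\infty$. The constant $\mu$ is chosen so that $\psi(1)=\frac12(6-(\mu-1)\kappa)=0$. The function $\psi$ is smooth and $O(z^2)$ at infinity. With Lemma \ref{mart}(ii) this gives
\begin{equation}\label{psi}
|\psi_v(z)|\leqslant C|z-1|z+Cz^2/v,\qquad z\geqslant1/2 .
\end{equation}
By Lemma \ref{mart}(iii), and by differentiating it in $\eta$ at $\eta=1$, the processes
\[
v^2(Y_v-1),\qquad v^4h_{2,v}(Y_v),\qquad v^2\bigl(\dot h_v(Y_v)+2(Y_v-1)\log v\bigr)
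\]
are martingales up to $\zeta$. On bounded intervals all processes in this proof are dominated by polynomials in a variable with all moments. This justifies the differentiation, and it makes the local martingales below true martingales. By the product rule, the drift of $v^2\psi_v(Y_v)$ is
\[
v^2\bigl(3+h_{2,v}(Y_v)-(\mu-1)(Y_v-1)\bigr)\frac{\td v}{v}=v^2\bigl((Y_v-1)(Y_v-\mu)+\varepsilon_v\bigr)\frac{\td v}{v}.
\]
Here $\varepsilon_v:=h_{2,v}-h_2$ does not depend on $z$, and it is $O(1/v)$. Consequently
\[
V_v:=v^2\bigl(Z_v^4(Y_v-1)-4Z_v^3\,\psi_v(Y_v)\bigr)
\]
has drift $-v^2\bigl(4\varepsilon_vZ_v^3+12Z_v^2(Y_v-\mu)\psi_v(Y_v)\bigr)\td v/v$.

\step{A weighted fourth moment}
Since $Y_\zeta=b^-(\zeta)$, \eqref{psi} gives $|V_\zeta|\leqslant C\zeta^{2-\gamma}(1+Z_\zeta^4)$. Splitting the range of $\zeta$ into dyadic intervals and using \eqref{crude}, we see that $\E[|V_\zeta|;G_{v_0}^-]<\infty$. Let $\rho(v):=\langle Z_v^4\,|Y_v-1|\rangle_v$. On $G_v^-$ we have $|Y_v-1|\leqslant Y_v-1+8Dv^{-\gamma}$. Stopping $V$ at $\zeta\wedge v$, and using \eqref{crude} and \eqref{psi}, we obtain
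\[
\rho(v)\leqslant C+C\bigl\langle|Z_v|^3\,Y_v\,|Y_v-1|\bigr\rangle_v+C\int_{v_0}^v\bigl\langle Z_s^2\,Y_s^2\,|Y_s-1|\bigr\rangle_s\frac{\td s}{s}.
\]
Apply H\"older's inequality with the weight $|Y-1|$, together with \eqref{mom}. The finite number $\bar\rho:=\sup_{v_0\leqslant v\leqslant N}\rho(v)$ then satisfies
\[
\bar\rho\leqslant C+C\bar\rho^{\,3/4}+C\bar\rho^{\,1/2}\log N .
\]
Hence $\bar\rho\leqslant C\log^2N$.

\step{Removing the weight}
By \eqref{up2},
\[
\PP(G_N^-\mid\cG_{N/2})\leqslant C\bigl(|Y_{N/2}-1|+N^{-\delta}Y_{N/2}\bigr)\I_{G_{N/2}^-}.
\]
So $\langle Z_{N/2}^4\rangle_N\leqslant C\rho(N/2)+C$. Finally, $\langle(Z_N-Z_{N/2})^4\rangle_N\leqslant C$ by \eqref{mom}.
\end{proof}

\step{The state at time $\tau$}
Define the non-decreasing process $\Xi_u:=W_1+\int_1^uv^{-2}\,\td\Sigma_v$, $u\geqslant1$. Integration by parts gives
\[
\Xi_u=2\mu\log u+2Z_u+2W_1-W_u/u .
\]
By Lemma \ref{four} and \eqref{mom}, for every fixed $u$,
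\begin{equation}\label{Xi}
\bigl\langle(\Xi_N-2\mu\log N)^4\bigr\rangle_N=O(\log^2N),\qquad\langle\Xi_u^4\rangle_N=O(1).
\end{equation}
We transfer these bounds to time $\tau$. Choose $t_0\in(0,1/4]$ such that the event
\[
\bigl\{|J(\tau+t)-J(\tau)|\leqslant1/2\text{ for all }t\in[0,t_0]\bigr\}
\]
has probability at least $1/2$. This event is independent of $\cF_\tau$. Since $W_1(\tau)\geqslant1$, on this event no queue of scale at least $1$ empties during $[\tau,\tau+t_0]$. So $G_N^-$ persists on this interval, and
\[
\Sigma_v(\tau+t)=\Sigma_v(\tau)+v\bigl(J(\tau+t)-J(\tau)\bigr)-t .
\]
In particular every $\Xi_u$ changes by at most $2$. For $a\in\mathbb R$ and $u\leqslant N$, apply \eqref{palm} to $f=(|\Xi_u-a|+2)^4\,\I_{G_N^-}$. As $1/\lambda\leqslant CN^2\log N$ by \eqref{order}, we get
\[
\E_0|\Xi_u(\tau)-a|^4\leqslant C\log N\,\bigl\langle(|\Xi_u-a|+2)^4\bigr\rangle_N .
\]
Together with \eqref{Xi}, this gives for every fixed $u$
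\begin{equation}\label{Xitau}
\E_0\Xi_N(\tau)=2\mu\log N+O(\log^{3/4}N),\qquad\E_0\Xi_u(\tau)=O(\log^{1/4}N).
\end{equation}

\step{Combining the estimates}
Split the integral below at a large fixed $u$. By Lemma \ref{sharp} and \eqref{Xitau},
\[
I_N^\pm:=\E_0\int_1^N\PP(G_v^\pm)\,\td\Sigma_v(\tau)=\E_0\int_1^Nv^2\,\PP(G_v^\pm)\,\td\Xi_v(\tau)\sim2\mu\,C^\pm\log N .
\]
Also $\E_0\Sigma_1(\tau)=\E_0\Xi_1(\tau)=o(\log N)$. Now apply \eqref{palm} twice. For $f=\I_{G_N^-}$ we combine it with Lemma \ref{occ}(iii). For $f=\I_{G_N^+}$ it is an equality, because $G_N^+\subset\cC$, and we combine it with Lemma \ref{occ}(ii). The result is
\[
\frac{I_N^-}{\PP(G_N^-)}\leqslant\frac1\lambda\leqslant\frac{I_N^++\E_0\Sigma_1(\tau)}{\PP(G_N^+)}.
\]
The constants $C^\pm$ cancel, and both bounds are asymptotic to $2\mu N^2\log N$. Since $2\mu=2+12/\kappa$, the theorem follows from \eqref{mean}. \hfill$\Box$

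\appendix

\section{Proof of Lemma \ref{mart}}

\step{Parts {\rm(i)} and {\rm(ii)} for $\alpha<2$}
By \textbf{H} we have $\varphi_v(s)\leqslant C(s^\alpha+s^2)$ for $v\geqslant1$. As $w_v(\omega)\leqslant\omega$, this gives $0\leqslant R_v(\omega)-1\leqslant C(\omega^{\alpha-1}+\omega)$. With $c_\eta:=\eta/\Gamma(1-\eta)$ we have $z^\eta=c_\eta\int_0^\infty(1-e^{-\omega z})\omega^{-\eta-1}\,\td\omega$. Hence
\[
\E Y_v^\eta=c_\eta\int_0^\infty\Bigl(1-\frac1{R_v(\omega)}\Bigr)\frac{\td\omega}{\omega^{\eta+1}},\qquad h_{\eta,v}(z)=z^\eta-c_\eta\int_0^\infty e^{-\omega z}\bigl(R_v(\omega)-1\bigr)\frac{\td\omega}{\omega^{\eta+1}}.
\]
Since $\eta<\alpha-1$, the first formula gives (i). The second gives (ii) by dominated convergence.

\step{Parts {\rm(i)} and {\rm(ii)} for $\alpha=2$}
By \textbf{M}, all derivatives $\varphi^{(j)}$ with $j\geqslant2$ are bounded on $[0,\infty)$. Also $\varphi'(0)=0$ and $\varphi''(0)=2$. So for $v\geqslant1$ the $j$-th derivative of $\varphi_v(s)-s^2$ is bounded in modulus by $Cs^{3-j}/v$ if $j\leqslant2$, and by $C_j/v$ if $j\geqslant3$. In particular
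\[
|w_v-w|\leqslant|\varphi_v(w_v)-w_v^2|\leqslant C\omega^3/v .
\]
For $k\geqslant1$, the derivative $w_v^{(k)}$ is a fixed polynomial in the bounded quantities $1/(1+\varphi_v'(w_v))$ and $\varphi_v^{(j)}(w_v)$, $2\leqslant j\leqslant k$. Therefore
\[
|w_v^{(k)}|\leqslant C_k,\qquad|w_v^{(k)}(\omega)-w^{(k)}(\omega)|\leqslant C_k(1+\omega)^3/v .
\]
The same bounds hold for $1/R_v(\omega)=\int_0^1w_v'(s\omega)\,\td s$ and all its derivatives. At $\omega=0$ they give (i). Since $R_v(\omega)$ and $R(\omega)$ are at most $1+\omega$, they also give the second bound in \eqref{rate}. In particular, the positive integer moments of $\nu_v$ are bounded in $v$. The remaining claims in (ii) follow by inserting this bound into the representation \eqref{repr} below and, for $\dot h_v$, into its derivative in $\eta$ with $k=2$.

\step{A representation, and part {\rm(iii)}}
Let $\alpha\in(1,2]$, let $k>\eta$ be an integer, and put $f_\omega(z):=z^ke^{-\omega z}$. Then
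\[
z^\eta=\frac1{\Gamma(k-\eta)}\int_0^\infty\omega^{k-\eta-1}f_\omega(z)\,\td\omega,\qquad\int_0^\infty\omega^{k-\eta-1}|f_\omega'(z)|\,\td\omega=Cz^{\eta-1}.
\]
The operator $f\mapsto f-\int(f(\cdot+a)-f)\,\nu_v(\td a)$ maps $e^{-\omega z}$ to $e^{-\omega z}R_v(\omega)$. By Fubini's theorem,
\begin{equation}\label{repr}
h_{\eta,v}(z)=\frac{(-1)^k}{\Gamma(k-\eta)}\int_0^\infty\omega^{k-\eta-1}\,\partial_\omega^k\bigl(e^{-\omega z}R_v(\omega)\bigr)\,\td\omega,
\end{equation}
and likewise for $h_\eta$. The integral of the modulus is at most $C\bigl(z^\eta+\int((z+a)^\eta-z^\eta)\,\nu_v(\td a)\bigr)$. By the bounds above, this is at most $Cz^\eta$ for $z\geqslant z_0$ and $v\geqslant1$. Substituting $\omega=qv^\alpha$, we find
\[
v^{\alpha\eta}h_{\eta,v}(Y_v)=\frac{(-1)^k}{\Gamma(k-\eta)}\int_0^\infty q^{k-\eta-1}\,\partial_q^k\Bigl(\frac{e^{-qA_v}}{\E e^{-qA_v}}\Bigr)\td q .
\]
Since $A$ has independent increments, the quotient is a martingale in $v$ for each $q>0$. Its derivatives in $q$ are bounded locally in $(q,v)$, so they are martingales as well. Stop them when $Y$ passes below $z_0$, and integrate over $q$. Fubini's theorem applies by the bound $Cz^\eta$ and part (i), and this proves (iii). \hfill$\Box$

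\end{document}
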